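\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\app}[1]{\refstepcounter{section}\section*{Appendix \thesection\ - #1}}

\begin{document}
\title{Recovering the intensity of a spatial point process from the values of one rough covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel intensity estimation with a covariate replaces a spatial point pattern by the covariate values at the events, and returns to space by assuming that the intensity is a function of the covariate. We ask whether the return is possible without this assumption. For a smooth covariate it is not. For almost every realisation of a Gaussian covariate on $[0,1]^d$ with roughness index $\alpha\in(0,1)$, we prove that the law of the one-dimensional process determines the whole spatial intensity within any Sobolev class of order $\beta>(d-\alpha)/2$, and that this fails for $\beta<(d-\alpha)/2$. We define an estimator that uses no event locations and prove that it attains the minimax exponent for every $\beta$ above the threshold. For the exponential covariance in the plane the threshold is $3/4$, and for $\beta\geq1$ the optimal mean integrated squared error is $m^{-\beta/(\beta+4)+o(1)}$, where $m$ is the order of the number of events.
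\end{abstract}

\section{Introduction}

A spatial point pattern is often recorded together with the map of a covariate, such as elevation or temperature. Each event then has two descriptions: its location, and the value of the covariate there. The second is a single number, shared by all the points of a level set, and it appears to say much less about the first-order intensity.

The kernel estimator of \citet{Diggle} works with the locations. \citet{Guan} and \citet{Baddeley} assumed that the intensity is an unknown function of the covariate, and smoothed the covariate values instead. \citet{Borrajo} based their infill theory, bootstrap and bandwidth selectors on the one-dimensional point process formed by those values. Later work on the same model includes Bayesian procedures with optimal rates, \citet{GKR} and \citet{DG}, and neural network estimators, \citet{YT}. In all these papers it is the model that turns a function of the covariate into a function of space.

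The theory in \citet{Borrajo} is written for a differentiable covariate, but two of their three simulation models use a realisation of a Gaussian field with exponential covariance, which is nowhere differentiable. This suggests a question. For a covariate of the second kind, how much of the spatial intensity is lost in passing to the one-dimensional process, when the model is not assumed? We show that, if the intensity is moderately smooth, all of it can be recovered. We find the smoothness threshold and the optimal exponent of convergence.

The intensity of the one-dimensional process is a weighted occupation density of the covariate. The regularity of occupation densities of rough functions has been studied by Fourier methods since \citet{Berman}; see \citet{GH} and, more recently, \citet{GG}. These results concern the direct problem. We need an inverse inequality that holds for all weights at once, including weights that depend on the realisation. Its closest classical relative is the fact that the quadratic variation of Brownian local time in the space variable is proportional to the elapsed time, see \citet{Perkins}. Inverse problems for occupation measures appear in \citet{PPPY} and \citet{ZZ}, where the unknown is the path and not a weight. \citet{Vandermeulen} identifies planar measures from one-dimensional projections under a low-rank assumption. We know of no earlier identifiability result or rate of convergence for the problem treated here.

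Section 2 recalls the transformed process. Section 3 gives the identifiability threshold, Section 4 the estimator and Section 5 the matching lower bound. Sections 6 and 7 contain open questions and conclusions. All proofs are in the appendices.

\section{Kernel intensity estimation and the transformed process}

Let $W=[0,1]^d$ with $d\geq2$, and let $X_1,\dots,X_N$ be the events of a Poisson process $X$ on $W$ with intensity $m\lambda$. The function $\lambda$ is unknown and the known factor $m$ tends to infinity. Let $Z:W\to\R$ be a known continuous covariate and put $Z_i=Z(X_i)$. The transformed process $Z(X)=\{Z_1,\dots,Z_N\}$ is Poisson with intensity $m\,T\lambda$, where $T\lambda$, when it exists, is defined by
\[
\int G(z)\,T\lambda(z)\,dz=\int_WG(Z(u))\lambda(u)\,du\qquad\text{for all bounded measurable }G.
\]
In the notation of \citet{Borrajo}, $g^\star=T1$. Under the model
\begin{equation}\label{model}
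\lambda(u)=\rho(Z(u))
\end{equation}
we have $T\lambda=\rho g^\star$, and $\rho$ is estimated by $m^{-1}\sum_iK_h(z-Z_i)/g^\star(Z_i)$, for a kernel $K_h$ with bandwidth $h$. If \eqref{model} fails, the target of this estimator is $T\lambda/g^\star$, the average of $\lambda$ over a level set of $Z$.

For a smooth covariate these averages do not determine $\lambda$. Suppose that $d=2$ and that $Z$ is infinitely differentiable with non-zero gradient. For a test function $\chi$ supported inside $W$, integration by parts shows that $\psi=\partial_1\chi\,\partial_2Z-\partial_2\chi\,\partial_1Z$ satisfies $T\psi=0$. The smooth intensities $1$ and $1+\epsilon\psi$ therefore give transformed processes with the same law.

\section{Identifiability of the intensity from a rough covariate}

From now on we work under the following condition.
\begin{itemize}
\item[(A.1)] $Z$ is a realisation of a continuous centred stationary Gaussian field on $\R^d$ whose spectral density lies between two positive multiples of $(1+|\omega|)^{-d-2\alpha}$, where $0<\alpha<1$.
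\end{itemize}
This covers the Mat\'ern fields with smoothness $\alpha<1$. The exponential covariance has $\alpha=1/2$.

Our theorems hold for every realisation outside one null set, which does not depend on $\lambda$. The realisation is then fixed, constants may depend on it, and risks are expectations over $X$ only. Dividing $Z$ by a positive integer preserves (A.1) and the information in $Z(X)$. Since there are countably many integers, we may choose the units so that $|Z|\leq1$ on $W$, and we do so.

We write $\|\cdot\|$ for $L^2$ and operator norms, $|\cdot|$ for the Euclidean norm, and $H^\beta$ for the $L^2$ Sobolev space of order $\beta$. The letters $n$ and $k$ denote powers of two. Put
\[
\beta_0=\frac{d-\alpha}{2},\qquad s_0=\frac{\beta_0}{\alpha}>\frac12,
\]
and let $\tau$ be the smallest integer greater than $s_0$. We group the Fourier coefficients of $T\lambda$ in blocks:
\[
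c_j(\lambda)=\int_W\lambda(u)e^{-\ii jZ(u)}du,\qquad M_n\lambda=(c_j(\lambda))_{n\leq j<2n}\in\mathbb C^n.
\]
If $\sigma^2(t)$ is the variance of the increment $Z(t)-Z(0)$ of the field, then $\sigma^2(t)\asymp|t|^{2\alpha}$ on bounded sets, so that
\[
\kappa_n:=\sum_{n\leq j<2n}\int_{|t|\leq1}e^{-j^2\sigma^2(t)/2}dt\asymp n^{1-d/\alpha}=n^{-2s_0}.
\]
Finally, let $\mathcal L_\beta$ be the linear span of the real functions $\rho(Z(u))b(u)$ with $\rho\in C^\tau(\R)$ and $b\in H^\beta(W)$. It contains $H^\beta(W)$ and all models \eqref{model} with $\rho\in C^\tau(\R)$.

\begin{theorem}\label{th:id}
Under (A.1), for every $\beta>\beta_0$ and every $\lambda\in\mathcal L_\beta$,
\begin{equation}\label{identity}
\lim_{n\to\infty}\frac{|M_n\lambda|^2}{\kappa_n}=\int_W\lambda(u)^2du.
\end{equation}
In particular $T$ is injective on $\mathcal L_\beta$: within this class, the law of $Z(X)$ determines $\lambda$.
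\end{theorem}

Polarisation gives the inversion formula
\[
\int_W\lambda\psi=\lim_{n\to\infty}\frac{\operatorname{Re}\langle M_n\lambda,M_n\psi\rangle}{|M_n1|^2},\qquad\psi\in C^\infty(W).
\]
Thus the spatial information is held in the high frequencies of $T\lambda$, which a kernel smoother removes. Applying the theorem to $\lambda-\rho(Z)$ gives a consequence for the usual theory.

\begin{corollary}
Under (A.1), let $\lambda\in\mathcal L_\beta$ with $\beta>\beta_0$. If $T\lambda=\rho g^\star$ for some $\rho\in C^\tau(\R)$, then \eqref{model} holds almost everywhere in $W$.
\end{corollary}

For the exponential covariance in the plane, $\beta_0=3/4$ and $\tau=2$. In this class, therefore, the level set averages agree with a $C^2$ function, as second-order bias expansions suppose, only when the model is exactly true.

The threshold $\beta_0$ cannot be lowered.

\begin{theorem}\label{th:null}
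Under (A.1) there is a continuous real function $\psi\neq0$ that belongs to $H^\beta(W)$ for every $\beta<\beta_0$ and satisfies $T\psi=0$. Hence, for small $\epsilon$, the positive intensities $1$ and $1+\epsilon\psi$ give the same law to $Z(X)$.
\end{theorem}

The value of the threshold can be understood as follows. The coarse features of $\lambda$ contribute about $n^{-s_0}$ to $|M_n\lambda|$. Its details at the scale $n^{-1/\alpha}$, on which $e^{\ii nZ}$ oscillates, can be aligned with that oscillation and contribute $n^{-\beta/\alpha}$. The two orders agree at $\beta=\beta_0$.

\section{Intensity estimation without locations}

Divide $W$ into $k^d$ equal cubes, and let $V_k$ be the space of complex functions that are polynomials of degree at most $\lceil\beta\rceil$ on each cube. The statistic $\hat c_j=m^{-1}\sum_{i=1}^Ne^{-\ii jZ_i}$ is unbiased for $c_j(\lambda)$. We define $\hat\lambda_{k,n}$ as the real part of a minimiser over $\psi\in V_k$ of
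\[
\sum_{n\leq j<2n}|\hat c_j-c_j(\psi)|^2.
\]
This is a linear least squares problem that involves only the values $Z_i$ and the covariate map. For a fixed $R\geq2$ we study its mean integrated squared error over
\[
\Lambda_\beta=\{\lambda:\ 0\leq\lambda\leq R,\ \|\lambda\|_{H^\beta(W)}\leq R\}.
\]

\begin{theorem}\label{th:upper}
Under (A.1), let $\beta>\beta_0$. There are constants $A$ and $C$ such that, for all large $n$ and all $k$ with $k^d\leq n/(\log n)^A$,
\[
\sup_{\lambda\in\Lambda_\beta}E_\lambda\|\hat\lambda_{k,n}-\lambda\|^2\leq C(\log n)^A\left(k^{-2\beta}+n^{-2(\beta-\beta_0)/\alpha}\right)+C\,\frac{k^dn^{2s_0}}{m}.
\]
\end{theorem}

To balance these terms, put $\gamma=\max\{d,\alpha\beta/(\beta-\beta_0)\}$ and
\begin{equation}\label{D}
D=d+2s_0\gamma=\max\left\{\frac{d^2}{\alpha},\ d+\frac{2\beta\beta_0}{\beta-\beta_0}\right\}.
\end{equation}
The maximum equals $d^2/\alpha$ exactly when $\beta\geq d/2$.

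\begin{corollary}\label{cor:rate}
Under (A.1), let $\beta>\beta_0$, $k\asymp m^{1/(2\beta+D)}$ and $n\asymp k^\gamma(\log k)^{A+1}$. Then, for some $A'$ and all large $m$,
\[
\sup_{\lambda\in\Lambda_\beta}E_\lambda\|\hat\lambda_{k,n}-\lambda\|^2\leq C(\log m)^{A'}m^{-2\beta/(2\beta+D)}.
\]
\end{corollary}

\section{Optimal rates of convergence}

Let $\mathcal R_m(\beta)$ be the infimum of $\sup_{\lambda\in\Lambda_\beta}E_\lambda\|\hat\lambda-\lambda\|^2$ over all estimators that use only $Z(X)$ and the covariate map.

\begin{theorem}\label{th:lower}
Under (A.1), for every $\beta>\beta_0$,
\[
\mathcal R_m(\beta)=m^{-2\beta/(2\beta+D)+o(1)},
\]
with $D$ given by \eqref{D}. Moreover $\mathcal R_m(\beta_0)=m^{o(1)}$, and $\inf_m\mathcal R_m(\beta)>0$ for $0\leq\beta<\beta_0$.
\end{theorem}

When the locations are observed, the usual rate is $m^{-2\beta/(2\beta+d)}$. Erasing them thus replaces the dimension $d$ by $D$. For the exponential covariance in the plane we obtain
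\[
D=8\quad\text{if }\beta\geq1,\qquad D=2+\frac{6\beta}{4\beta-3}\quad\text{if }\frac34<\beta<1.
\]
For instance, with $\beta=2$ the exponent of the risk is $2/3$ with the locations and $1/3$ without them.

\section{Further extensions}

We have not decided whether $T$ is injective on $H^{\beta_0}(W)$, nor determined the factor $m^{o(1)}$ in Theorem \ref{th:lower}. Our proofs use $\alpha<1$, so Gaussian covariates with finitely many derivatives remain open. The omitted factor in Model 2 of \citet{Borrajo} has smoothness below $3/4$ and is not covered by Theorem \ref{th:id}. It is, however, independent of $Z$, whereas the function in Theorem \ref{th:null} is built from $Z$. An average-case theory might therefore reach below the threshold.

The results are asymptotic and we have not studied finite sample behaviour. They also use the assumption that the covariate is known exactly. In practice, rounding of the $Z_i$ and the resolution of the map limit the frequencies that can be used.

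\section{Conclusions}

For a smooth covariate, a model such as \eqref{model} is needed to pass from the transformed process to a spatial intensity. For a rough Gaussian covariate, smoothness above $(d-\alpha)/2$ is enough, and smoothness below it is not. Above the threshold, a least squares fit to one band of Fourier coefficients attains the minimax exponent.

\begin{thebibliography}{99}\small
\bibitem[Baddeley et al.(2012)]{Baddeley} Baddeley, A., Chang, Y.-M., Song, Y. and Turner, R. (2012). Nonparametric estimation of the dependence of a spatial point process on spatial covariates. \emph{Stat. Interface} 5, 221--236.
\bibitem[Berman(1969)]{Berman} Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 137, 277--299.
\bibitem[Bogachev(1998)]{Bogachev} Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
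\bibitem[Borrajo et al.(2017)]{Borrajo} Borrajo, M. I., Gonz\'alez-Manteiga, W. and Mart\'inez-Miranda, M. D. (2017). Bootstrapping kernel intensity estimation for nonhomogeneous point processes depending on spatial covariates. arXiv:1703.03213.
\bibitem[Diggle(1985)]{Diggle} Diggle, P. (1985). A kernel method for smoothing point process data. \emph{Appl. Statist.} 34, 138--147.
\bibitem[Dolmeta and Giordano(2026)]{DG} Dolmeta, P. and Giordano, M. (2026). Increasing domain asymptotics for covariate-based nonparametric Bayesian intensity estimation with Gaussian and Besov-Laplace priors. arXiv:2605.10225.
\bibitem[Galeati and Gubinelli(2020)]{GG} Galeati, L. and Gubinelli, M. (2020). Prevalence of $\rho$-irregularity and related properties. arXiv:2004.00872.
\bibitem[Geman and Horowitz(1980)]{GH} Geman, D. and Horowitz, J. (1980). Occupation densities. \emph{Ann. Probab.} 8, 1--67.
\bibitem[Giordano et al.(2023)]{GKR} Giordano, M., Kirichenko, A. and Rousseau, J. (2023). Nonparametric Bayesian intensity estimation for covariate-driven inhomogeneous point processes. arXiv:2312.14073.
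\bibitem[Guan(2008)]{Guan} Guan, Y. (2008). On consistent nonparametric intensity estimation for inhomogeneous spatial point processes. \emph{J. Amer. Statist. Assoc.} 103, 1238--1247.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Pemantle et al.(2001)]{PPPY} Pemantle, R., Peres, Y., Pitman, J. and Yor, M. (2001). Where did the Brownian particle go? \emph{Electron. J. Probab.} 6, paper 10.
\bibitem[Perkins(1982)]{Perkins} Perkins, E. (1982). Local time is a semi-martingale. \emph{Z. Wahrsch. Verw. Gebiete} 60, 79--117.
\bibitem[Tropp(2015)]{Tropp} Tropp, J. A. (2015). The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.
\bibitem[Tsybakov(2009)]{Tsybakov} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Vandermeulen(2026)]{Vandermeulen} Vandermeulen, R. A. (2026). The silhouette operator: identifiability of low-rank measures from one-dimensional projections. arXiv:2610.09687.
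\bibitem[Vershynin(2012)]{Vershynin} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, 210--268. Cambridge University Press.
\bibitem[Yara and Terada(2026)]{YT} Yara, A. and Terada, Y. (2026). Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning. arXiv:2611.03552.
\bibitem[Zhao and Zhao(2026)]{ZZ} Zhao, Y. and Zhao, Y. (2026). Angular occupation and level sets of planar Brownian motion. arXiv:2611.17002.
\end{thebibliography}

\appendix
\app{Useful tools for Gaussian covariates}

In the appendices $Z$ is read modulo $2\pi$, which loses nothing once $|Z|\leq1$. The probabilistic estimates do not use that normalisation. Densities and norms on the circle refer to $dz/2\pi$, so $T\psi$ has Fourier coefficients $c_j(\psi)$, and we write $g=T1$.

The symbol $E$ without a subscript is expectation over the field and any auxiliary variables, and $\|Y\|_{(p)}=(E\|Y\|^p)^{1/p}$. The positive constants $c,C$ and the factor $L=C(\log n)^C$ may change from line to line; in bounds on expectations they are not random. A quantity is \emph{negligible} if it is $O(n^{-a})$ for every $a$. For at most $n^C$ variables we use
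\begin{equation}\label{max}
E\max_i|Y_i|\leq C\max_i\|Y_i\|_{(\log n)}.
\end{equation}

We start with Berman's second moment computation. If $\psi$ is deterministic, $|\psi|\leq1$ and $\psi$ vanishes outside a cube $Q\subset W$, then
\begin{equation}\label{second}
E|c_j(\psi)|^2\leq\iint_{Q\times Q}e^{-j^2\sigma^2(u-v)/2}du\,dv\leq C|Q|\min\{|Q|,|j|^{-d/\alpha}\}.
\end{equation}
Hence $g$ exists and lies in $H^s$ for all $s<s_0$ almost surely. Since $d>2\alpha$, we also have $(E\|g\|_\infty^2)^{1/2}\leq\sum_j\|c_j(1)\|_{(2)}<\infty$. As $T$ is the adjoint of $G\mapsto G(Z)$,
\begin{equation}\label{bounded}
\|G(Z)\|^2\leq\|g\|_\infty\|G\|^2,\qquad\|T\psi\|^2\leq\|g\|_\infty\|\psi\|^2.
\end{equation}

Next we split off a component with finite range. Fix a smooth covariance function $\phi$, supported in the open unit ball, with $0\leq\phi\leq\phi(0)=1$. For $0<r\leq1$, the covariance $c_0r^{2\alpha}\phi(t/r)$ has spectral density at most
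\[
Cc_0r^{d+2\alpha}(1+r|\omega|)^{-d-2\alpha}\leq Cc_0(1+|\omega|)^{-d-2\alpha}.
\]
For a small $c_0$ that does not depend on $r$, we can therefore realise $Z=Y_r+U_r$ with independent Gaussian fields, where $U_r$ has this covariance. Since $x^2+y^2+2xy\phi\geq(x+y)^2/2$ for $\phi\in[0,1]$,
\begin{equation}\label{cond}
\left|E\left[e^{\ii(xZ(u)+yZ(v))}\mid Y_r\right]\right|\leq\exp\{-c_0r^{2\alpha}(x+y)^2/4\}.
\end{equation}

When $1/r$ is an integer, divide $W$ into cubes $q$ of side $r$, indexed by points of $\mathbb Z^d$. Let $\varepsilon_q$ be independent random signs, independent of everything else.

\begin{lemma}\label{sym}
Let $A_q$ be bounded random elements of a finite-dimensional normed space, and let $\mathcal G$ be a $\sigma$-field. Suppose that within each class of indices modulo $4$ the $A_q$ are independent given $\mathcal G$, and that $\sum_q\|E[A_q\mid\mathcal G]\|\leq a$ for a constant $a$. Then, for $p\geq1$,
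\[
\Big\|\sum_qA_q\Big\|_{(p)}\leq a+2\cdot4^d\Big\|\sum_q\varepsilon_qA_q\Big\|_{(p)}.
\]
The independence holds for $\mathcal G=\sigma(Y_r)$ if each $A_q$ is a function of $Z$ on the $r$-neighbourhood of $q$.
\end{lemma}

\begin{proof}
Apply the symmetrisation inequality conditionally on $\mathcal G$ in each class. By Jensen's inequality, adding the signed terms of the other classes does not decrease the norm. The neighbourhoods of two cubes in one class are at distance at least $r$, which gives the last assertion.
\end{proof}

For fixed vectors $x_q$ in a Hilbert space and fixed $d_1\times d_2$ matrices $A_q$, the Khintchine inequalities state that
\begin{align}
\Big\|\sum\varepsilon_qx_q\Big\|_{(p)}^2&\leq Cp\sum|x_q|^2,\label{kh}\\
E\Big\|\sum\varepsilon_qA_q\Big\|^2&\leq C\log(d_1+d_2)\Big(\Big\|\sum A_q^*A_q\Big\|+\Big\|\sum A_qA_q^*\Big\|\Big).\label{mkh}
\end{align}
See \citet[Chapter 4]{LT}, and \citet[Theorem 4.1]{Tropp} applied to the Hermitian dilations.

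\begin{lemma}\label{incr}
Let $w$ be deterministic, with $|w|\leq1$ and support in a cube $Q$ of side $\ell$. For all $j$, $t$ and $p\geq2$,
\[
\Big\|\int w(u)\left(e^{\ii j(Z(u+t)-Z(u))}-e^{-j^2\sigma^2(t)/2}\right)du\Big\|_{(p)}\leq C\sqrt p\,|j||t|\,\ell^{d+\alpha-1}.
\]
\end{lemma}

\begin{proof}
The variable is centred. By (A.1), the Cameron--Martin space of $Z$ is $H^{d/2+\alpha}(\R^d)$ with an equivalent norm. If $\zeta$ is in its unit ball, the Sobolev inequality bounds $\nabla\zeta$ in $L^{d/(1-\alpha)}$. By H\"older's inequality, replacing $Z$ by $Z+\zeta$ changes the variable by at most
\[
|j|\int_Q|\zeta(u+t)-\zeta(u)|du\leq C|j||t|\ell^{d+\alpha-1}.
\]
This bound is homogeneous in $\zeta$. By Gaussian concentration, a centred functional with Lipschitz constant $a$ along the Cameron--Martin space has $p$-norm at most $Ca\sqrt p$; see \citet[Section 4.5]{Bogachev}.
\end{proof}

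\app{Proof of Theorem \ref{th:id}}

The main step is to show that $\kappa_n^{-1/2}M_n$ is almost an isometry on $V_k$, up to a dimension close to $n$. We adapt the decoupling method for Gram matrices of independent columns described in \citet{Vershynin}.

\begin{proposition}\label{rip}
Fix any polynomial degree in the definition of $V_k$. Almost surely, for all large $n$, all $k$ and all $\psi\in V_k$,
\begin{equation}\label{up}
|M_n\psi|\leq L\left\{n^{-s_0}+\min(1,kn^{-1/\alpha})^{d/2}\right\}\|\psi\|,
\end{equation}
and, if $k^d\leq n$,
\begin{equation}\label{iso}
\left|\kappa_n^{-1}|M_n\psi|^2-\|\psi\|^2\right|\leq L\left\{(k^d/n)^{1/2}+n^{-c}\right\}\|\psi\|^2.
\end{equation}
\end{proposition}

\begin{proof}
For $k>n^{1/\alpha}$, \eqref{up} follows from \eqref{bounded}. This leaves $O(\log n)$ values of $k$ for each dyadic $n$. By Markov's inequality and the Borel--Cantelli lemma, at the cost of a factor $(\log n)^3$, it suffices to bound the expectations of the corresponding operator norms.

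Choose $1/r$ a power of two with $1\leq r(n/\log n)^{1/\alpha}<2$. Then $nr^d\leq L\kappa_n$. Put $e(z)=(e^{-\ii jz})_{n\leq j<2n}$ and define $B_q:V_k\to\mathbb C^n$ by
\[
B_q\psi=\int_q\psi(u)e(Z(u))du.
\]
Thus $M_n=\sum_qB_q$ on $V_k$. By \eqref{cond}, $\sum_q\|E[B_q\mid Y_r]\|$ is negligible. Take a real orthonormal basis $(\psi_a)$ of $V_k$, obtained by rescaling one polynomial basis to each cube of side $1/k$. Then $\sum_a\psi_a^2\leq Ck^d$.

\emph{Step 1: upper bounds.} For any matrix $B$ with $n$ rows and any $x\in\mathbb C^n$, the Cauchy--Schwarz inequality and \eqref{bounded} give
\begin{align}
\sum_q|B^*B_q\psi|^2&\leq r^d\sup_z|B^*e(z)|^2\,\|\psi\|^2,\label{v1}\\
\sum_q\|B_q^*x\|^2&\leq Ck^dr^d\int_W|\langle e(Z(u)),x\rangle|^2du\leq Ck^dr^d\|g\|_\infty|x|^2.\label{v2}
\end{align}
For a deterministic set $\mathcal S$ of cubes put $B_{\mathcal S}=\sum_{q\in\mathcal S}B_q$. Lemma \ref{sym} and \eqref{mkh}, with \eqref{v2} and the case $B=I$ of \eqref{v1}, give
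\begin{equation}\label{b1}
E\|B_{\mathcal S}\|^2\leq Lr^d(n+k^d).
\end{equation}
Taking all the cubes proves \eqref{up}. We also have
\begin{equation}\label{b2}
E\sup_z\|B_{\mathcal S}^*e(z)\|\leq L(k^dr^dn)^{1/2}.
\end{equation}
Indeed, apply Lemma \ref{sym} with $p=1$ to the norm $B\mapsto\sup_z\|B^*e(z)\|$. By Bernstein's inequality for trigonometric polynomials, this supremum is at most twice the maximum over a grid of $Cn$ points. Conditionally on $Z$, now use \eqref{max}, \eqref{kh} and \eqref{v2} with $x=e(z)$.

\emph{Step 2: distant cubes.} From here on $k^d\leq n$. Write $q\sim q'$ if the closed cubes meet. On $V_k$ we have $M_n^*M_n=\Gamma^{\rm near}+\Gamma^{\rm far}$, the sums of $B_{q'}^*B_q$ over $q\sim q'$ and over $q\not\sim q'$ respectively.

Mark each cube of the infinite grid independently with probability $1/2$. Among the cubes of $W$, let $\mathcal S'$ consist of the marked ones, and let $\mathcal S$ consist of those that meet no marked cube. The event $\{q\in\mathcal S,q'\in\mathcal S'\}$ has probability $0$ if $q\sim q'$ and $2^{-3^d-1}$ otherwise. So $\Gamma^{\rm far}$ is a constant times the average of $B_{\mathcal S'}^*B_{\mathcal S}$ over the marks.

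Fix the marks and put $B=B_{\mathcal S'}$. Let $\mathcal G$ be generated by $Y_r$ and by $U_r$ on $\mathcal S'$. Then $B$ is $\mathcal G$-measurable and $\|B\|\leq\sqrt n$. The two sets of cubes are at distance at least $r$, so $U_r$ on $\mathcal S$ is independent of $\mathcal G$. Lemma \ref{sym} therefore applies to $A_q=B^*B_q$, $q\in\mathcal S$, with a negligible $a$. By \eqref{mkh} and \eqref{v1}--\eqref{b2}, up to a negligible term,
\[
E\|B^*B_{\mathcal S}\|\leq L\,E\left[r^{d/2}\sup_z\|B^*e(z)\|+\|B\|(k^dr^d\|g\|_\infty)^{1/2}\right]\leq Lr^d(k^dn)^{1/2}.
\]
Hence $E\|\Gamma^{\rm far}\|\leq L\kappa_n(k^d/n)^{1/2}$.

\emph{Step 3: neighbouring cubes.} Note that $rk\leq Ln^{1/d-1/\alpha}\leq n^{-c}$ for large $n$. The matrix of $\Gamma^{\rm near}$ thus has a bounded number of non-zero entries in each row and column. These entries have the form
\[
\Gamma_{aa'}=\sum_{n\leq j<2n}\int_{|t|_\infty\leq2r}\int w_t(u)e^{\ii j(Z(u+t)-Z(u))}du\,dt,
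\]
where $w_t(u)=\psi_a(u)\psi_{a'}(u+t)$ if the cubes of $u$ and $u+t$ meet, and $w_t(u)=0$ otherwise. Since $|w_t|\leq Ck^d$, Lemma \ref{incr} with $\ell=1/k$ gives
\[
\|\Gamma_{aa'}-E\Gamma_{aa'}\|_{(\log n)}\leq L\,nr^d\,k^d\,nr\,k^{1-d-\alpha}\leq L\kappa_n(rk)^{1-\alpha}.
\]
In $E\Gamma_{aa'}$ and in $\kappa_n$, the range $|t|\geq r$ is negligible. For $|t|<r$ the two cubes always meet, and
\[
\Big|\int w_t-1_{\{a=a'\}}\Big|\leq\|\psi_{a'}(\cdot+t)-\psi_{a'}\|_{L^2(\R^d)}\leq C(rk)^{1/2}.
\]
So $|E\Gamma_{aa'}-\kappa_n1_{\{a=a'\}}|\leq C\kappa_nn^{-c}$. By \eqref{max} and the sparsity of the matrix, $E\|\Gamma^{\rm near}-\kappa_nI\|\leq L\kappa_nn^{-c}$. Together with Step 2 this proves \eqref{iso}.
\end{proof}

Let $\Pi_k$ be the orthogonal projection onto $V_k$. Piecewise polynomial approximation gives $\|\lambda-\Pi_k\lambda\|\leq Ck^{-\beta}\|\lambda\|_{H^\beta}$. Apply \eqref{up} to each term of $\lambda-\Pi_k\lambda=\sum_{k'>k}(\Pi_{k'}-\Pi_{k'/2})\lambda$. The dyadic sum
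\[
\sum_{k'>k}(k')^{-\beta}\min(1,k'n^{-1/\alpha})^{d/2}
\]
is at most $Ln^{-\beta/\alpha}$ if $\beta\leq d/2$, and at most $Ck^{d/2-\beta}n^{-d/(2\alpha)}$ if $\beta>d/2$. Hence, for $k^d\leq n$,
\begin{equation}\label{tail}
|M_n(\lambda-\Pi_k\lambda)|\leq L\kappa_n^{1/2}\left(k^{-\beta}+n^{-(\beta-\beta_0)/\alpha}\right)\|\lambda\|_{H^\beta}.
\end{equation}
Take $k\asymp n^{1/(2d)}$. For $\beta>\beta_0$, \eqref{iso} and \eqref{tail} prove \eqref{identity} on the space $\mathcal B=H^\beta(W)+\bigcup_kV_k$.

It remains to allow the factors $\rho(Z)$. For a real function $F$ on the circle with Fourier coefficients $F_j$, put $\Delta_hF=F(\cdot+h)-F$ and define
\[
\N(F)^2=\limsup_{n\to\infty}\kappa_n^{-1}\sum_{n\leq j<2n}|F_j|^2,\qquad\N'(F)=\limsup_{h\downarrow0}h^{-s_0}\|\Delta_h^\tau F\|.
\]
These seminorms are equivalent by Parseval's identity. For one inequality take $h=1/n$. For the other, discard finitely many frequencies and use the dyadic bound $\sum_n\min(1,nh)^{2\tau}n^{-2s_0}\leq Ch^{2s_0}$.

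We may take $\rho$ periodic, as $|Z|\leq1$. If $\N(F)<\infty$, then $F\in H^s$ for all $s<s_0$. In the Leibniz formula
\[
\Delta_h^\tau(\rho F)=\sum_{i=0}^\tau\binom\tau i(\Delta_h^i\rho)\,(\Delta_h^{\tau-i}F)(\cdot+ih),
\]
a term with $i\geq1$ has norm $O(h^{\min(\tau,s+i)})$. Taking $s>s_0-1$, we obtain
\begin{equation}\label{leib}
\|\Delta_h^\tau(\rho F)-\rho\Delta_h^\tau F\|=o(h^{s_0}).
\end{equation}

By linearity and the triangle inequality, it now suffices to show the following: for $\lambda=\rho(Z)b$ there are real $\lambda'\in\mathcal B$ that make $\|\lambda-\lambda'\|+\N(T(\lambda-\lambda'))$ arbitrarily small. We have $T(\rho(Z)b)=\rho\,Tb$. By \eqref{leib} and the case already proved, $\N(\rho\,T(b-\Pi_kb))\leq C\|b-\Pi_kb\|$. So we may assume $b\in V_k$.

Divide the circle into arcs $J$ of a small length $\delta$, with centres $z_J$. Increase $k$ until $Z$ oscillates by less than $\delta$ on each cube of side $1/k$. Let $b_J$ be the restriction of $b$ to the cubes whose centres are mapped into $J$, and put $\lambda'=\sum_J\rho(z_J)b_J\in V_k$. Then $\|\lambda-\lambda'\|\leq C\delta\|b\|$, and by \eqref{leib},
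\[
\Delta_h^\tau T(\lambda-\lambda')=\sum_J(\rho-\rho(z_J))\Delta_h^\tau Tb_J+o(h^{s_0})\quad\text{in }L^2.
\]
For small $h$, the term of index $J$ is supported within $3\delta$ of $z_J$, so the supports have bounded overlap. Using \eqref{identity} for each $b_J$,
\[
\N'(T(\lambda-\lambda'))^2\leq C\delta^2\sum_J\N'(Tb_J)^2\leq C\delta^2\sum_J\|b_J\|^2=C\delta^2\|b\|^2.
\]
Since $\delta$ is arbitrarily small, the proof is complete.\qed

\app{Proof of Theorem \ref{th:null}}

We shall cancel $T\psi$, for a smooth $\psi$, by a series of small corrections at finer and finer scales. Let $K$ be a smooth even probability density supported in the unit ball of $\R^d$, and put $K_n(t)=n^{d/\alpha}K(n^{1/\alpha}t)$. For a function $G$ on the circle let
\[
S_nG(u)=\int K_n(t)G(Z(u+t))dt,\qquad u\in W.
\]
This involves $Z$ only on $W'=[-1,2]^d$, a finite union of translates of $W$. By stationarity, the analogues of \eqref{bounded} and \eqref{up} hold on each translate. In particular,
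\begin{equation}\label{Sn}
\|S_nG\|_\infty\leq\|G\|_\infty,\qquad\|S_nG\|_{H^\beta}\leq Cn^{\beta/\alpha}\|G\|\quad(\beta\geq0).
\end{equation}
Let $P_n$ multiply the $j$th Fourier coefficient by $p_n(j)=\int K_n(t)e^{-j^2\sigma^2(t)/2}dt$. It is convolution with a mixture of wrapped centred Gaussian densities of variance at most $Cn^{-2}$, and
\begin{equation}\label{pn}
0\leq1-p_n(j)\leq\min\{1,Cj^2/n^2\},\qquad p_n(j)\leq C(n/|j|)^{d/\alpha}.
\end{equation}
We use below that, for $s>1/2$, the space $H^s$ on the circle is an algebra and is closed under composition with smooth functions.

\begin{lemma}\label{hom}
Put $\mathcal E_n=TS_n-gP_n$. Almost surely, for each $s\in(1/2,s_0)$ there are $c,C>0$ such that, for all $n$ and $G$,
\[
n^s\|\mathcal E_nG\|+\|\mathcal E_nG\|_{H^s}\leq Cn^{s-c}\|G\|.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: high frequencies.} Let $\mu=K_n*\psi$ with $\psi\in L^2(\R^d)$, and use polynomials of degree $d$ in $V_k$. With $\Pi_{1/2}=0$,
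\[
\|(\Pi_k-\Pi_{k/2})\mu\|\leq C\min(1,n^{1/\alpha}/k)^d\|\psi\|.
\]
Summing \eqref{up} over $k$ gives $|M_{n'}\mu|\leq C(\log2n')^C(n/n')^{s_0}\|\psi\|$ for dyadic $n'\geq n$. Negative frequencies are handled by conjugation, and those with $|j|<n$ by \eqref{bounded}. Thus $\|T\mu\|_{H^s}\leq Ln^s\|\psi\|$, and the same holds with $W'$ in place of $W$. Taking $\psi=1_{W'}G(Z)$ bounds $TS_nG$. Taking $\psi=1_WG(Z)$ and integrating over $W'$ bounds $(TS_n)^*G$. The operators $gP_n$ and $P_ng$ are bounded by \eqref{pn} and $g\in H^s$. Therefore
\begin{equation}\label{crude}
\|\mathcal E_nG\|_{H^s}+\|\mathcal E_n^*G\|_{H^s}\leq Ln^s\|G\|,\qquad1/2<s<s_0.
\end{equation}
For a small $\eta>0$, let $\mathcal E_n^0$ be the compression of $\mathcal E_n$ to the frequencies $|j|\leq n^{1+\eta}$. By \eqref{crude}, $\|\mathcal E_n-\mathcal E_n^0\|\leq Ln^{-\eta/2}$.

\emph{Step 2: the remaining matrix.} The entry of $\mathcal E_n$ in row $j-l$ and column $j$ is $\int K_n(t)\Xi_{j,l,t}\,dt$, where
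\[
\Xi_{j,l,t}=\int_We^{\ii lZ(u)}\left(e^{\ii j(Z(u+t)-Z(u))}-e^{-j^2\sigma^2(t)/2}\right)du.
\]
Let $p=\log n$, $|j|\leq n^{1+\eta}$ and $|t|\leq n^{-1/\alpha}$.

Suppose first that $|l|\geq n^\eta$. Choose a dyadic $r$ between $\max\{(\log n/|l|)^{1/\alpha},n^{-1/\alpha}\}$ and twice this number, and split the integral over the cubes $q$ of side $r$. Each piece has modulus at most $2r^d$ and depends only on $Z$ in the $r$-neighbourhood of $q$. The conditional means are negligible by \eqref{cond}. Lemma \ref{sym} and \eqref{kh} give
\[
\|\Xi_{j,l,t}\|_{(p)}\leq Lr^{d/2}\leq L\left(|l|^{-d/(2\alpha)}+n^{-d/(2\alpha)}\right).
\]

If $|l|<n^\eta$, divide $W$ into cubes of side $\ell\asymp n^{-1/(2\alpha)}$. On each one replace $e^{\ii lZ(u)}$ by its value at the centre. The total error has $p$-norm at most $L|l|\ell^\alpha$. The frozen factors have modulus one, so Lemma \ref{incr} and the triangle inequality give
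\[
\|\Xi_{j,l,t}\|_{(p)}\leq L\left(|l|\ell^\alpha+|j||t|\ell^{\alpha-1}\right)\leq L\left(n^{\eta-1/2}+n^{\eta-(1-\alpha)/(2\alpha)}\right).
\]

The norm of a matrix is at most the sum, over its diagonals, of the largest modulus on each diagonal. By \eqref{max},
\[
E\|\mathcal E_n^0\|\leq L\left(n^{2\eta-\frac12}+n^{2\eta-\frac{1-\alpha}{2\alpha}}+n^{-\eta(\frac d{2\alpha}-1)}+n^{1+\eta-\frac d{2\alpha}}\right).
\]
All four exponents are negative for small $\eta$, because $\alpha<1\leq d/2$. By Step 1 and the Borel--Cantelli lemma, $\|\mathcal E_n\|\leq Cn^{-c}$ almost surely. Interpolating this bound with \eqref{crude} at an exponent $s'\in(s,s_0)$ proves the lemma.
\end{proof}

\begin{proposition}\label{inverse}
Almost surely there are an arc $I_0$ on which $g$ is bounded away from zero, a dyadic cube $W_0\subset W$ with $Z(W_0)\subset I_0$, and a dyadic sequence $n_i=2^in_0$, with the following property. For each real continuous $F$ supported in $I_0$ there are real functions $G_i$ on the circle and real continuous functions $\mu_i$ on $W$ such that
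\[
F-T(\mu_0+\dots+\mu_{i-1})=gG_i,\qquad i\geq0.
\]
For every $s\in(1/2,s_0)$ and $\beta\geq0$ they satisfy
\[
\|G_i\|\leq Cn_i^{-s}\|F\|_{H^s},\quad\|\mu_i\|_\infty\leq Cn_i^{1/2-s}\|F\|_{H^s},\quad\|\mu_i\|_{H^\beta}\leq Cn_i^{\beta/\alpha-s}\|F\|_{H^s},
\]
where $C$ does not depend on $F$ or $i$.
\end{proposition}

\begin{proof}
We have $g(Z(u))>0$ for almost every $u\in W$. Around one such value $Z(u)$ choose concentric closed arcs $I_0\subsetneq I_1\subsetneq I_2$ with $g>0$ on $I_2$, and then choose $W_0$ by continuity. Composing $g$ with a smooth function gives a real $w$, in $H^s$ for all $s<s_0$, with $wg=1$ on $I_2$. Define
\[
G_0=wF,\qquad\mu_i=S_{n_i}G_i,\qquad G_{i+1}=G_i-w\,T\mu_i.
\]
The field is H\"older continuous of order $\alpha/2$ on $W'$, so $T\mu_i$ is supported within $Cn_i^{-1/2}$ of the support of $G_i$. If $n_0$ is large, all these supports lie in $I_1$. Then $gG_0=F$ and $gG_{i+1}=gG_i-T\mu_i$, which gives the identity.

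Now write $G_{i+1}=(1-P_{n_i})G_i+\xi_i$, where
\[
\xi_i=(1-wg)P_{n_i}G_i-w\,\mathcal E_{n_i}G_i.
\]
The factor $1-wg$ vanishes on $I_2$. At any fixed positive distance from $I_1$, the Gaussian tails make $P_{n_i}G_i$ and each of its derivatives $O(n_i^{-1}\|G_i\|)$. With Lemma \ref{hom} this gives
\begin{equation}\label{xi}
n_i^s\|\xi_i\|+\|\xi_i\|_{H^s}\leq Cn_i^{-c}x_i,\qquad x_i:=n_i^s\|G_i\|.
\end{equation}
Put $\xi_{-1}=G_0$ and $n_{-1}=n_0/2$. Then
\begin{equation}\label{duhamel}
G_i=\sum_{l=-1}^{i-1}\ \prod_{l<l'<i}(1-P_{n_{l'}})\,\xi_l.
\end{equation}
The multiplier of the product lies in $[0,1]$ and is at most $C((n_l+|j|)/n_i)^s$. Indeed, if there are fewer than $\tau$ factors, then $n_i\leq2^\tau n_l$. Otherwise, by \eqref{pn}, the last $\tau$ factors give at most $\min\{1,C(|j|/n_i)^{2\tau}\}$. Therefore
\[
x_i\leq C\|F\|_{H^s}+C\sum_{0\leq l<i}n_l^{-c}x_l.
\]
Since $\sum_ln_l^{-c}<\infty$, the discrete Gronwall inequality gives $x_i\leq C\|F\|_{H^s}$. By \eqref{xi} and \eqref{duhamel}, also $\|G_i\|_{H^s}\leq C\|F\|_{H^s}$. Splitting the Fourier series at $n_i$,
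\[
\|G_i\|_\infty\leq C\left(n_i^{1/2}\|G_i\|+n_i^{1/2-s}\|G_i\|_{H^s}\right)\leq Cn_i^{1/2-s}\|F\|_{H^s}.
\]
The bounds on $\mu_i$ now follow from \eqref{Sn}.
\end{proof}

We apply the proposition to oscillating functions. Fix a non-zero smooth $\chi$, with $0\leq\chi\leq1$ and compact support in $(0,1)^d$. Let $\chi_Q$ be its copy on a dyadic cube $Q$ of side $1/k$. For large $k$ there are $\nu=|W_0|k^d$ such cubes in $W_0$, and we put
\[
\psi_\theta=\sum_{Q\subset W_0}\theta_Q\chi_Q,\qquad\theta\in\{-1,1\}^\nu.
\]
Then $\|\psi_\theta\|_\infty\leq1$ and $\|\psi_\theta\|_{H^\beta}\leq Ck^\beta$, while $\|\psi_\theta\|$ is a positive constant. Also $T\psi_\theta$ is supported in $I_0$.

For $s\in(1/2,s_0)$ let $\delta_k=\sum_{Q\subset W}\|T\chi_Q\|_{H^s}^2$. By \eqref{second},
\[
E\delta_k\leq C\sum_j(1+|j|)^{2s}\min\{k^{-d},|j|^{-d/\alpha}\}\leq Ck^{-2\alpha(s_0-s)}.
\]
So almost surely, for all such $s$, the $\delta_k$ are finite and tend to zero. The average of $\|T\psi_\theta\|_{H^s}^2$ over $\theta$ is at most $\delta_k$. Hence the set
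\begin{equation}\label{good}
\Theta_k=\{\theta:\|T\psi_\theta\|_{H^s}^2\leq2\delta_k\}
\end{equation}
has at least $2^{\nu-1}$ elements.

Fix $s$, a large $k$ and $\theta\in\Theta_k$. Apply Proposition \ref{inverse} to $F=T\psi_\theta$, and put $\psi=\psi_\theta-\sum_{i\geq0}\mu_i$. The series converges uniformly and its sum is bounded by $C\delta_k^{1/2}$, so $\psi$ is continuous and non-zero. Moreover $T\psi=\lim_igG_i=0$. Finally, $F\in H^{s'}$ for every $s'<s_0$, and the functions $\mu_i$ do not depend on $s$. The series therefore converges in $H^\beta(W)$ for every $\beta<\alpha s_0=\beta_0$.\qed

\app{Proof of Theorem \ref{th:upper}}

If $A$ is large, \eqref{iso} gives $|M_n\psi|^2\geq\kappa_n\|\psi\|^2/2$ on $V_k$. Let $\tilde\lambda$ be the complex minimiser, let $\hat c=(\hat c_j)_{n\leq j<2n}$, and let $P$ be the orthogonal projection of $\mathbb C^n$ onto $M_nV_k$. Then
\[
M_n(\tilde\lambda-\Pi_k\lambda)=P(\hat c-M_n\lambda)+PM_n(\lambda-\Pi_k\lambda).
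\]
For a unit vector $x$, the variance formula for Poisson sums and \eqref{bounded} give
\[
E_\lambda|\langle\hat c-M_n\lambda,x\rangle|^2=\frac1m\int_W\lambda(u)|\langle e(Z(u)),x\rangle|^2du\leq\frac{R\|g\|_\infty}{m}.
\]
Summing over an orthonormal basis of $M_nV_k$, we obtain
\[
E_\lambda\|\tilde\lambda-\Pi_k\lambda\|^2\leq\frac C{\kappa_n}\left(\frac{k^d}m+|M_n(\lambda-\Pi_k\lambda)|^2\right).
\]
The theorem follows from \eqref{tail}, $\kappa_n\asymp n^{-2s_0}$ and $\|\lambda-\Pi_k\lambda\|\leq Ck^{-\beta}$, since taking the real part does not increase the error.\qed

\app{Proof of Theorem \ref{th:lower}}

The upper bound is Corollary \ref{cor:rate} for $\beta>\beta_0$, and is trivial for $\beta=\beta_0$. The case $\beta<\beta_0$ follows from Theorem \ref{th:null}. It remains to prove the lower bounds for $\beta\geq\beta_0$.

We use Fano's inequality in the following form; see \citet[Chapter 2]{Tsybakov}. If $J\geq16$ elements of $\Lambda_\beta$ are at mutual distance at least $\epsilon$, and all pairwise Kullback--Leibler divergences are at most $\frac14\log J$, then $\mathcal R_m(\beta)\geq\epsilon^2/8$. For $\lambda,\lambda'\geq1/2$ we have $T\lambda'\geq g/2$, and the divergence between the transformed Poisson processes is
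\begin{equation}\label{KL}
m\int\left(T\lambda\log\frac{T\lambda}{T\lambda'}-T\lambda+T\lambda'\right)\leq2m\int_{\{g>0\}}\frac{(T\lambda-T\lambda')^2}{g}.
\end{equation}

Fix $s\in(1/2,s_0)$ and keep the notation of \eqref{good}. By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ has at most $2^\nu e^{-\nu/8}$ points. Any set of at least $2^\nu e^{-\nu/16}$ sign vectors therefore contains at least $e^{\nu/16}$ vectors at mutual Hamming distance greater than $\nu/4$. We call such a subset a \emph{packing}. For distinct elements of a packing, $\|\psi_\theta-\psi_{\theta'}\|\geq c$.

\emph{First construction.} Let $n\asymp k^d/(\log k)^2$. Partition the unit disc into $O(n^{2s+2})$ sets of diameter at most $n^{-s-1}$. Classify each $\theta\in\Theta_k$ by the sets that contain $c_j(\psi_\theta)$, $|j|\leq n$. There are at most $\exp(Cn\log n)=e^{o(\nu)}$ classes, so for large $k$ one of them contains a packing. Within that class, using \eqref{good} for $|j|>n$,
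\[
\|T\psi_\theta-T\psi_{\theta'}\|^2\leq(2n+1)n^{-2s-2}+8\delta_kn^{-2s}\leq Cn^{-2s}.
\]
For a small constant $a>0$, the functions $\lambda_\theta=1+ak^{-\beta}\psi_\theta$ belong to $\Lambda_\beta$ and are at least $1/2$. On the packing they are at mutual distance at least $ck^{-\beta}$. As $g$ is bounded below on $I_0$, the divergences \eqref{KL} are at most $Cmk^{-2\beta}n^{-2s}$. Hence, for large $k$,
\begin{equation}\label{l1}
\mathcal R_m(\beta)\geq ck^{-2\beta}\qquad\text{whenever}\quad k^{2\beta+d+2sd}(\log k)^{-4s}\geq Cm.
\end{equation}

\emph{Second construction.} Take a packing in $\Theta_k$, and let $\mu_l^\theta$ and $G_l^\theta$ be given by Proposition \ref{inverse} for $F=T\psi_\theta$. Since $\beta/\alpha>s$, we can choose $i$ with $n_i^{\beta/\alpha-s}\asymp k^\beta$. Put
\[
\lambda_\theta=1+ak^{-\beta}\Big(\psi_\theta-\sum_{l<i}\mu_l^\theta\Big).
\]
The sum has $H^\beta$ norm at most $Ck^\beta$ and supremum norm at most $C\delta_k^{1/2}=o(1)$. For small $a$ and large $k$, the $\lambda_\theta$ again belong to $\Lambda_\beta$, are at least $1/2$, and are at mutual distance at least $ck^{-\beta}$. Now $T\lambda_\theta=g(1+ak^{-\beta}G_i^\theta)$, so the divergences \eqref{KL} are at most $Cmk^{-2\beta}n_i^{-2s}$. Hence, for large $k$,
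\begin{equation}\label{l2}
\mathcal R_m(\beta)\geq ck^{-2\beta}\qquad\text{whenever}\quad k^{2\beta+d+2\beta\alpha s/(\beta-\alpha s)}\geq Cm.
\end{equation}

In each of \eqref{l1} and \eqref{l2} choose the smallest admissible $k$, let $m\to\infty$, and then let $s\uparrow s_0$. We have
\[
d+2sd\longrightarrow\frac{d^2}\alpha,\qquad d+\frac{2\beta\alpha s}{\beta-\alpha s}\longrightarrow d+\frac{2\beta\beta_0}{\beta-\beta_0},
\]
where the second limit is infinite if $\beta=\beta_0$. It follows that
\[
\liminf_{m\to\infty}\frac{\log\mathcal R_m(\beta)}{\log m}\geq-\frac{2\beta}{2\beta+D},
\]
with the right-hand side read as $0$ when $\beta=\beta_0$.\qed

\end{document}
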